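\documentclass[letterpaper,10pt,journal,twocolumn,final]{IEEEtran}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\sn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{A Short Regret Analysis for\\
Distributed Online Aggregative Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the dynamic regret theorem of Carnevale, Camisa and
Notarstefano for Projected Aggregative Tracking, a distributed method for
aggregative optimization with time-varying costs, aggregation rules and
constraints. We measure errors over the whole horizon instead of step by
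step. The analysis then reduces to a scalar estimate for the trackers and a
scalar estimate for the projected gradient step, and it ends by substituting
one into the other. No comparison matrix, eigenvalue argument or Lyapunov
function is needed, and all constants are explicit. We recover the original
constraint violation bound in all cases, and the original regret bound when
the cost gradient vanishes at the minimizers. With active constraints, an
example shows that the original regret bound is false, and our proof gives
it with the missing first-order term. Linear convergence for static problems
is a corollary.
\end{abstract}

\section{Introduction}

In distributed aggregative optimization, each agent of a network chooses its
own decision variable and pays a cost that also depends on an average of
contributions from all agents. The team seeks to minimize the total cost
through local communication. The model is due to Li, Xie and
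Hong~\cite{LXH}. It was made online in~\cite{LYX}, and its uses in robotics
are surveyed in~\cite{TCN}. Carnevale, Camisa and Notarstefano~\cite{CCN}
let the feasible sets and the aggregation rules vary too, and introduced
Projected Aggregative Tracking. Their main result, \cite[Theorem~1]{CCN},
bounds its dynamic regret and its constraint violation without assuming
bounded gradients or bounded sets.

We know of two lines of analysis for such algorithms. The first collects
one-step error estimates in a matrix inequality and proves that the matrix is
Schur~\cite{LXH,CCN,Liu}; see also~\cite{ZRTZ} for online consensus
optimization. In~\cite{CCN}, four lemmas produce a $3\times3$ matrix. A simple
eigenvalue is then differentiated with respect to a parameter, a norm adapted
to the matrix is constructed, and the solution of the recursion is squared
and summed. The second line, developed for time-invariant problems, views the
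algorithm as an optimizer in feedback with a consensus
scheme~\cite{CFFMN,CMN}. It changes coordinates, finds a Lyapunov function for
each part, and combines the two by a singular perturbation theorem.

We keep the feedback viewpoint and use the classical small-gain
argument~\cite{DV}. That argument was brought to distributed optimization by
Nedi\'c, Olshevsky and Shi~\cite{NOS}, who treat static consensus problems
in exponentially weighted supremum norms. Feedback methods for the regret of
centralized algorithms appear in~\cite{JI}. Summing a perturbed contraction
over time is standard for online gradient descent~\cite{MSJR,BSR}, and the
elementary one-step inequalities that we start from also occur inside the
proofs of~\cite{LXH,CCN}. All of them are derived below.

Our contribution is a shorter and more elementary proof, based on two
observations. First, the regret is a sum over time, so it needs no decay
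rate. In an unweighted norm over the horizon, each recursion can be solved
by itself before it is coupled to the others. Second, the two trackers are
copies of one linear filter, which is driven only by increments of its input.
A single estimate therefore serves both. What remains is one linear
inequality in one unknown, which also gives the admissible range of the
algorithm parameter in closed form.

The statement in~\cite{CCN} needs a correction. Its proof bounds the sum of
the squared distances to the minimizers, and we obtain the same bound for
arbitrary closed convex constraints. It then passes from distances to costs
by an inequality that omits the gradient at the minimizer. This gradient need
not vanish on the boundary of the feasible set, and we show that the regret
bound can then fail for every choice of horizon-independent constants. We
prove the bound with the omitted term restored. Terms of this kind are
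familiar from centralized online optimization~\cite{ZYYJZ,ZZ}.

Section~\ref{sec:problem} recalls the problem and the algorithm, and
Section~\ref{sec:analysis} states the results.
Section~\ref{sec:examples} shows that each departure from the original
statement is necessary. Proofs are collected in the Appendix.

\emph{Notation:}
$\norm{\cdot}$ is the Euclidean norm or the induced matrix norm, $\col$
stacks vectors, and $P_X$ is the projection onto a closed convex set $X$. The
averaging matrix is $J:=\frac1N 1_N1_N^\top\otimes I_d$, and
$w^\perp:=(I-J)w$. For a sequence $a$, we put $\Delta a_t:=a_{t+1}-a_t$.

\section{Problem Formulation and Algorithm Description}
\label{sec:problem}

At each time $t\ge0$, $N$ agents face the problem
\begin{equation*}
\min_{x\in X_t}\; F_t(x):=\sum_{i=1}^N f_{i,t}(x_i,\sigma_t(x)),
\end{equation*}
where $x=\col(x_1,\dots,x_N)\in\R^n$, $x_i\in\R^{n_i}$,
$X_t=X_{1,t}\times\dots\times X_{N,t}$, and
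\begin{equation*}
\sigma_t(x):=\frac1N\sum_{i=1}^N\phi_{i,t}(x_i)\in\R^d.
\end{equation*}
The differentiable maps $f_{i,t}$, $\phi_{i,t}$ and the set $X_{i,t}$ are
private to agent $i$. With $x_t^\star$ the minimizer at time $t$, the dynamic
regret is
\begin{equation*}
R_T:=\sum_{t=1}^T\big(F_t(x_t)-F_t(x_t^\star)\big).
\end{equation*}

Besides its decision $x_{i,t}$, agent $i$ stores two dynamic average
consensus variables~\cite{ZM}, $s_{i,t},y_{i,t}\in\R^d$. They track the
aggregate and the mean gradient with respect to it, and they are mixed
with the weight matrix $\mathcal A\in\R^{N\times N}$ of the communication
graph. Let $A:=\mathcal A\otimes I_d$. Let $\phi_t(x)$ stack the vectors
$\phi_{i,t}(x_i)$, and let $\nabla\phi_t(x)$ be its transposed Jacobian. For
$k=1,2$, let $\nabla_kf_t(x,s)$ stack the gradients of $f_{i,t}$ in its
$k$-th argument at $(x_i,s_i)$. In stacked form, Projected Aggregative
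Tracking~\cite{CCN} is
\begin{subequations}\label{eq:alg}
\begin{align}
d_t&=\nabla_1f_t(x_t,s_t)+\nabla\phi_t(x_t)y_t,\\
\tilde x_t&=P_{X_t}[x_t-\alpha d_t],\\
x_{t+1}&=x_t+\delta(\tilde x_t-x_t),\label{eq:x}\\
s_{t+1}&=As_t+\phi_{t+1}(x_{t+1})-\phi_t(x_t),\label{eq:s}\\
y_{t+1}&=Ay_t+\nabla_2f_{t+1}(x_{t+1},s_{t+1})\notag\\
&\qquad\quad-\nabla_2f_t(x_t,s_t),\label{eq:y}
\end{align}
\end{subequations}
with $\alpha>0$ and $\delta\in(0,1)$. It starts from $x_0\in X_0$,
$s_0=\phi_0(x_0)$ and $y_0=\nabla_2f_0(x_0,s_0)$.

\section{Convergence Analysis}
\label{sec:analysis}

\subsection{Error Variables and Assumptions}

Define
\begin{equation*}
G_t(x,s):=\nabla_1f_t(x,s)+\nabla\phi_t(x)J\nabla_2f_t(x,s).
\end{equation*}
By the chain rule, $\nabla F_t(x)=G_t(x,J\phi_t(x))$. The variations of the
problem are measured by
\begin{align*}
\eta_t&:=\sup\nolimits_{x,s}\norm{\nabla_2f_{t+1}(x,s)-\nabla_2f_t(x,s)},\\
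\omega_t&:=\sup\nolimits_x\norm{\phi_{t+1}(x)-\phi_t(x)},\\
\gamma_t&:=\sup\nolimits_x|\dist(x,X_{t+1})-\dist(x,X_t)|,\\
\zeta_t&:=\norm{x_{t+1}^\star-x_t^\star}.
\end{align*}

\begin{assumption}[Network]\label{as:net}
$\mathcal A$ is doubly stochastic and $\Lambda:=\norm{A-J}<1$.
\end{assumption}

\begin{assumption}[Convexity]\label{as:cvx}
Every $X_{i,t}$ is a nonempty closed convex set, and every $F_t$ is
$\mu$-strongly convex, with $\mu>0$.
\end{assumption}

\begin{assumption}[Regularity]\label{as:lip}
The maps $\nabla F_t$ and $G_t$ are $L_1$-Lipschitz, the maps $\nabla_2f_t$
are $L_2$-Lipschitz, and the maps $\phi_{i,t}$ are $L_3$-Lipschitz. All
$\eta_t$ and $\omega_t$ are finite.
\end{assumption}

Assumptions~\ref{as:cvx} and~\ref{as:lip} are those of~\cite{CCN}.
Assumption~\ref{as:net} is the contraction property that~\cite{CCN} infers
from connectivity. It holds for a connected graph under the usual convention
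of positive self-weights.

We work with the optimization error and the gradient error,
\begin{equation*}
e_t:=x_t-x_t^\star,\qquad \varepsilon_t:=d_t-\nabla F_t(x_t),
\end{equation*}
and, as in~\cite{CCN}, we set
$z_t:=\col(\norm{e_t},\norm{s_t^\perp},\norm{y_t^\perp})$.

Fix $T\ge1$ and $p\in[1,\infty]$. For a sequence $a$, let $\sn{a}_p$ be the
$p$-norm of $(\norm{a_0},\dots,\norm{a_T})$. For increments $\Delta a$ and for
$\zeta,\eta,\omega$, the list stops at $T-1$. The data enter the analysis
through the single number
\begin{equation*}
D_p:=\norm{z_0}+\sn{\zeta}_p+\sn{\eta}_p+\sn{\omega}_p.
\end{equation*}
We usually omit the index $p$. The bound of~\cite{CCN} needs only $p=2$.

If $\theta\ge0$ and $\norm{a_{t+1}}\le\theta\norm{a_t}+b_t$ for all $t<T$,
the triangle inequality gives $\sn{a}\le\norm{a_0}+\theta\sn{a}+\sn{b}$,
that is,
\begin{equation}\label{eq:sum}
(1-\theta)\sn{a}\le\norm{a_0}+\sn{b}.
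\end{equation}

\subsection{Preparatory Lemmas}

The first lemma says that the gradient error is small when the decisions move
slowly. Its constants do not depend on $\alpha$ or $\delta$:
\begin{gather*}
K_s:=\frac{3(1+L_3)}{1-\Lambda},\qquad
K_y:=\frac{3(1+L_2+L_2K_s)}{1-\Lambda},\\
K:=L_1K_s+L_3K_y.
\end{gather*}

\begin{lemma}[Trackers]\label{lem:track}
Under Assumptions~\ref{as:net}--\ref{as:lip}, put $M:=\sn{\Delta x}+D$. Then
\begin{equation*}
\sn{s^\perp}\le K_sM,\quad \sn{y^\perp}\le K_yM,\quad
\sn{\varepsilon}\le KM.
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:track}.
\end{proof}

The second lemma goes in the opposite direction, and gains a factor $\delta$.

\begin{lemma}[Projected step]\label{lem:opt}
Under Assumptions~\ref{as:cvx} and~\ref{as:lip}, let $\alpha\le1/L_1$ and put
$H:=\frac1\mu\big(\sn{\varepsilon}+\frac{D}{\alpha\delta}\big)$. Then
\begin{equation*}
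\sn{e}\le H,\qquad \sn{\Delta x}\le2\delta H.
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

\subsection{Regret bound and linear rate for static problems}

For $\lambda>0$ and $\tilde\rho\in(0,1)$, the regret bound stated
in~\cite[Theorem~1]{CCN} is $R_T\le B_T$, where
\begin{align*}
B_T&:=\frac{L_1\lambda^2}{2}\left(\frac{\norm{z_0}^2}{1-\tilde\rho^2}
+2\norm{z_0}U_T+Q_T\right),\\
U_T&:=\sum_{t=1}^T\sum_{k=0}^{t-1}\tilde\rho^{t+k}
\big(\zeta+2\eta+(1+L_2)\omega\big)_{t-k-1},\\
Q_T&:=\sum_{t=1}^T\sum_{k=0}^{t-1}\tilde\rho^{2k}
\big(\zeta^2+2\eta^2+(1+L_2)\omega^2\big)_{t-k-1}.
\end{align*}
The first-order term omitted there is
\begin{equation*}
W_T:=\sum_{t=1}^Tg_t^\top e_t,\qquad g_t:=\nabla F_t(x_t^\star).
\end{equation*}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:net}--\ref{as:lip}, let $\bar\delta:=\mu/(2K)$.
Run~\eqref{eq:alg} with $\alpha\in(0,1/L_1]$ and $\delta\in(0,\bar\delta)$,
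and set
\begin{equation*}
c:=\frac{K+1/(\alpha\delta)}{\mu-2\delta K},\qquad\lambda:=2c.
\end{equation*}
Then, for all $T\ge1$, all $\tilde\rho\in(0,1)$ and all $p,q\in[1,\infty]$
with $1/p+1/q=1$,
\begin{gather}
\sn{e}_p\le cD_p,\qquad |W_T|\le c\,\sn{g}_qD_p,\label{eq:gain}\\
R_T-W_T\le\frac{L_1}{2}\sum_{t=1}^T\norm{e_t}^2\le B_T.\label{eq:regret}
\end{gather}
In particular, $R_T\le B_T$ if every $g_t$ vanishes, as happens when each
$x_t^\star$ is interior to $X_t$. Moreover, if every $\gamma_t$ is finite,
\begin{equation}\label{eq:viol}
\sum_{t=1}^T\dist(x_t,X_t)\le
\sum_{t=1}^T\sum_{k=0}^{t-1}(1-\delta)^k\gamma_{t-k-1}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The violation bound of~\cite{CCN} is~\eqref{eq:viol} plus a multiple of
$\dist(x_0,X_0)$, which is zero. Our threshold $\bar\delta$ is explicit and
independent of $\alpha$, the number $\tilde\rho$ is arbitrary, and the proof
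shows that $U_T$ can be deleted. The constant $\lambda$ depends on $\alpha$
and $\delta$, as it does in the proof in~\cite{CCN}. It does not depend on
$T$, on the initial point or on the variations.

\begin{remark}[Active constraints]\label{rem:active}
If $\norm{g_t}\le\bar g$ for all $t$, the choice $p=1$ gives
\begin{equation*}
R_T\le B_T+c\bar g\Big(\norm{z_0}
+\sum_{t=0}^{T-1}(\zeta_t+\eta_t+\omega_t)\Big).
\end{equation*}
The regret is thus still at most a constant plus variation terms.
\end{remark}

\begin{remark}[Absorbing the first-order term]
If $\sn{g}_2\le\beta D_2$, then~\eqref{eq:gain} and~\eqref{eq:regret} give
$R_T\le(L_1c^2/2+c\beta)D_2^2$. By~\eqref{eq:DQ} below, $R_T\le B_T$ then
holds as stated, with $\lambda^2=4c^2+8c\beta/L_1$. For a given horizon such
a $\beta$ exists unless $D_2=0$, in which case $R_T=0$. Hence
Theorem~\ref{th:main} also covers, for arbitrary constraints, the weak
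reading of the original bound in which $\lambda$ may depend on $T$ and on the
instance.
\end{remark}

Although no rate was used in the proof, one can be read off afterwards.

\begin{corollary}[Static set-up]\label{cor:static}
In the setting of Theorem~\ref{th:main}, suppose that the costs, aggregation
rules and sets do not depend on $t$. Let
$C:=c+(K_s+K_y)(1+2\delta c)$ and $\rho:=1-1/C\in(0,1)$. Then
$\norm{z_t}\le C\rho^t\norm{z_0}$ and, with $g:=\nabla F(x^\star)$,
\begin{equation*}
F(x_t)-F(x^\star)\le\frac{L_1C^2}{2}\rho^{2t}\norm{z_0}^2
+C\rho^t\norm{g}\norm{z_0}.
\end{equation*}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:static}.
\end{proof}

\section{Analytical examples}
\label{sec:examples}

The following instances are not used in the proofs. They explain the form of
Theorem~\ref{th:main}. In each, $n_i=d=1$, $\alpha\in(0,1/L_1]$ and
$\delta\in(0,1)$.

\subsubsection{The term $W_T$ cannot be dropped}
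On any network, take $X_{i,t}=[0,1]$, $\phi_{i,t}=0$, $x_0=0$ and
\begin{equation*}
f_{i,t}(x_i,\sigma)=\tfrac12(x_i-\nu_t)^2,\qquad
\nu_t=\begin{cases}-1,&t\text{ even},\\ 1/t,&t\text{ odd}.\end{cases}
\end{equation*}
Assumptions~\ref{as:cvx} and~\ref{as:lip} hold with $\mu=L_1=1$. We have
$x_{i,t}^\star=\max\{\nu_t,0\}$, $z_0=0$, $\eta_t=\omega_t=0$ and
$\sum_t\zeta_t^2<\infty$. For any $\lambda$ and $\tilde\rho$, therefore,
\begin{equation*}
\sup_TB_T\le\frac{\lambda^2}{2(1-\tilde\rho^2)}\sum_t\zeta_t^2<\infty.
\end{equation*}
The iterates are feasible, so every term of $R_T$ is nonnegative. For odd $t$
the projection is inactive, and
$x_{i,t+1}=(1-\alpha\delta)x_{i,t}+\alpha\delta/t\ge\alpha\delta/t$. At time
$t+1$, agent $i$ then contributes
$\frac12(x_{i,t+1}+1)^2-\frac12\ge\alpha\delta/t$ to the regret. Thus
\begin{equation*}
R_T\ge N\alpha\delta\sum_{t<T,\ t\text{ odd}}\frac1t\longrightarrow\infty,
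\end{equation*}
and $R_T\le B_T$ fails for all large $T$. Remark~\ref{rem:active} gives
$R_T=O(\log T)$, which is the true order.

\subsubsection{The constants must depend on $\alpha$ and $\delta$}
Modify the previous instance by taking $\nu_t=0$ and $x_{i,0}=1$. Then
$g_t=0$ and $x_{i,t}=(1-\alpha\delta)^t$, so $R_T\to NT/2$ as
$\alpha\delta\to0$. Since $B_T=N\lambda^2/(2-2\tilde\rho^2)$, no single pair
$(\lambda,\tilde\rho)$ serves all $T$, $\alpha$ and $\delta$.

\subsubsection{Connectivity cannot replace $\Lambda<1$}
Take $N=2$, $\mathcal A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$,
$X_{i,t}=\R$, $f_{i,t}(x_i,\sigma)=\frac12x_i^2+x_i\sigma$ and
$\phi_{i,t}\equiv(-1)^{i+t}$. Then $F_t(x)=\frac12\norm{x}^2$, $g_t=0$, and
Assumptions~\ref{as:cvx} and~\ref{as:lip} hold. The variations are bounded,
so $B_T=O(T)$. By induction, $s_{i,t}=(-1)^{i+t}(2t+1)$. From
$x_{t+1}=(1-\alpha\delta)x_t-\alpha\delta s_t$ we get
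$\norm{x_t}+\norm{x_{t+1}}\ge\alpha\delta(2t+1)$, so $R_T$ grows at least
like $T^3$.

\section{Conclusions}

We derived the regret guarantee of Projected Aggregative Tracking from two
estimates over the whole horizon. The trackers turn motion into gradient
error with gain $K$, and the projected step turns gradient error into motion
with gain $2\delta/\mu$. It suffices that the product be less than one. The
same computation controls the additional term that active constraints
require, and it yields a linear rate for static problems.

\appendices

\section{Proof of Lemma~\ref{lem:track}}
\label{app:track}

Both~\eqref{eq:s} and~\eqref{eq:y} have the form
$w_{t+1}=Aw_t+\Delta r_t$ with $Jw_0=Jr_0$. Since $JA=AJ=J$, we have
$Jw_t=Jr_t$ for all $t$, and
\begin{align*}
w_{t+1}^\perp&=(A-J)w_t^\perp+(\Delta r_t)^\perp,\\
\Delta w_t&=(A-I)w_t^\perp+\Delta r_t.
\end{align*}
Apply~\eqref{eq:sum} with $\theta=\Lambda$ to the first line, and then use
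$\norm{A-I}\le2$ in the second. This gives
\begin{equation}\label{eq:filter}
\max\{\sn{w^\perp},\sn{\Delta w}\}
\le\frac{3\,(\norm{w_0^\perp}+\sn{\Delta r})}{1-\Lambda}.
\end{equation}
For $w=s$ we have $r_t=\phi_t(x_t)$ and
$\norm{\Delta r_t}\le L_3\norm{\Delta x_t}+\omega_t$. So~\eqref{eq:filter}
bounds both $\sn{s^\perp}$ and $\sn{\Delta s}$ by $K_sM$. For $w=y$ we have
$r_t=\nabla_2f_t(x_t,s_t)$ and
$\norm{\Delta r_t}\le L_2(\norm{\Delta x_t}+\norm{\Delta s_t})+\eta_t$.
So~\eqref{eq:filter} bounds $\sn{y^\perp}$ by $K_yM$.

Finally, the two identities $Jw_t=Jr_t$ give
\begin{align*}
\nabla F_t(x_t)&=G_t(x_t,Js_t),\\
d_t&=G_t(x_t,s_t)+\nabla\phi_t(x_t)y_t^\perp.
\end{align*}
Subtracting, and using $\norm{\nabla\phi_t}\le L_3$, we obtain
$\norm{\varepsilon_t}\le L_1\norm{s_t^\perp}+L_3\norm{y_t^\perp}$. Hence
$\sn{\varepsilon}\le KM$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:opt}}
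\label{app:opt}

We use three textbook facts: $P_{X_t}$ is nonexpansive,
$x_t^\star=P_{X_t}[x_t^\star-\alpha\nabla F_t(x_t^\star)]$, and the map
$x\mapsto x-\alpha\nabla F_t(x)$ is $(1-\alpha\mu)$-Lipschitz.\footnote{This
map is the gradient of $\psi:=\frac12\norm{\cdot}^2-\alpha F_t$. For
$\alpha\le1/L_1$ and $\ell:=1-\alpha\mu$, we have
$0\le\psi(v)-\psi(u)-\nabla\psi(u)^\top(v-u)\le\frac\ell2\norm{v-u}^2$ for
all $u,v$. A differentiable function with this property has an
$\ell$-Lipschitz gradient~\cite[Theorem~2.1.5]{Nes}.} As
$d_t=\nabla F_t(x_t)+\varepsilon_t$, they imply
\begin{equation*}
\norm{\tilde x_t-x_t^\star}\le(1-\alpha\mu)\norm{e_t}
+\alpha\norm{\varepsilon_t}.
\end{equation*}
By~\eqref{eq:x},
$e_{t+1}=(1-\delta)e_t+\delta(\tilde x_t-x_t^\star)-\Delta x_t^\star$ and
$\Delta x_t=\delta(\tilde x_t-x_t^\star-e_t)$. Therefore
\begin{align*}
\norm{e_{t+1}}&\le(1-\alpha\delta\mu)\norm{e_t}
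+\alpha\delta\norm{\varepsilon_t}+\zeta_t,\\
\norm{\Delta x_t}&\le\delta\big((2-\alpha\mu)\norm{e_t}
+\alpha\norm{\varepsilon_t}\big).
\end{align*}
By~\eqref{eq:sum}, the first line gives
$\alpha\delta\mu\sn{e}\le\alpha\delta\sn{\varepsilon}+D$, which is
$\sn{e}\le H$. Since also $\sn{\varepsilon}\le\mu H$, the second line gives
$\sn{\Delta x}\le2\delta H$.\hfill$\square$

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}

Note that $\bar\delta<1$, because $K\ge L_1\ge\mu$. Substituting
Lemma~\ref{lem:opt} into Lemma~\ref{lem:track} gives
\begin{equation*}
\mu H-\frac{D}{\alpha\delta}=\sn{\varepsilon}\le K(2\delta H+D).
\end{equation*}
The number $H$ is finite because $T$ is, and $2\delta K<\mu$. Hence
$\sn{e}\le H\le cD$. With H\"older's inequality, this proves~\eqref{eq:gain}.

Since $\nabla F_t$ is $L_1$-Lipschitz,
\begin{equation}\label{eq:descent}
F_t(x_t)-F_t(x_t^\star)\le g_t^\top e_t+\tfrac{L_1}{2}\norm{e_t}^2.
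\end{equation}
Summing gives the first inequality in~\eqref{eq:regret}. By the
Cauchy--Schwarz inequality, and keeping only the terms with $k=0$ in $Q_T$,
\begin{align}
D_2^2&\le4\big(\norm{z_0}^2+\sn{\zeta}_2^2+\sn{\eta}_2^2
+\sn{\omega}_2^2\big)\notag\\
&\le4\big(\norm{z_0}^2+Q_T\big).\label{eq:DQ}
\end{align}
Thus $\sn{e}_2^2\le\lambda^2(\norm{z_0}^2+Q_T)$, which gives the second.

The function $\dist(\cdot,X_t)$ is convex and vanishes at $\tilde x_t$. So
\begin{align*}
\dist(x_{t+1},X_{t+1})&\le\dist(x_{t+1},X_t)+\gamma_t\\
&\le(1-\delta)\dist(x_t,X_t)+\gamma_t.
\end{align*}
Iterating from $\dist(x_0,X_0)=0$ and summing over $t$
gives~\eqref{eq:viol}.\hfill$\square$

\section{Proof of Corollary~\ref{cor:static}}
\label{app:static}

We pass from summability to exponential decay, an idea that goes back to
Datko~\cite{Datko}. Take $p=1$. Here $D=\norm{z_0}$ and
$M\le2\delta H+D\le(1+2\delta c)D$. Lemma~\ref{lem:track}
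and~\eqref{eq:gain} then give $\sn{z}_1\le C\norm{z_0}$ for every $T$. This
estimate uses the initialization only through the identities $Jw_0=Jr_0$ of
Appendix~\ref{app:track}, which persist in time. We may therefore start it at
any $t$, and obtain $S_t:=\sum_{k\ge t}\norm{z_k}\le C\norm{z_t}$. It follows
that $S_{t+1}=S_t-\norm{z_t}\le\rho S_t$, so
$\norm{z_t}\le S_t\le C\rho^t\norm{z_0}$. The cost bound follows
from~\eqref{eq:descent}.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{LXH}
X.~Li, L.~Xie, and Y.~Hong, ``Distributed aggregative optimization over
multi-agent networks,'' \emph{IEEE Trans. Autom. Control}, vol.~67, 2022,
arXiv:2005.13436.

\bibitem{LYX}
X.~Li, X.~Yi, and L.~Xie, ``Distributed online convex optimization with an
aggregative variable,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~9, 2022,
arXiv:2007.06844.

\bibitem{TCN}
A.~Testa, G.~Carnevale, and G.~Notarstefano, ``A tutorial on distributed
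optimization for cooperative robotics: from setups and algorithms to
toolboxes and research directions,'' arXiv:2309.04257, 2023.

\bibitem{CCN}
G.~Carnevale, A.~Camisa, and G.~Notarstefano, ``Distributed online
aggregative optimization for dynamic multi-robot coordination,'' \emph{IEEE
Trans. Autom. Control}, vol.~68, pp.~3736--3743, 2023, arXiv:2104.09847. We
refer to the arXiv version whose Theorem~1 is stated with $U_T$ and $Q_T$.

\bibitem{Liu}
J.~Liu, S.~Chen, S.~Cai, and C.~Xu, ``Accelerated distributed aggregative
optimization,'' arXiv:2304.08051, 2023.

\bibitem{ZRTZ}
Y.~Zhang, R.~J. Ravier, V.~Tarokh, and M.~M. Zavlanos, ``Distributed online
convex optimization with improved dynamic regret,'' arXiv:1911.05127, 2019.

\bibitem{CFFMN}
G.~Carnevale, F.~Fabiani, F.~Fele, K.~Margellos, and G.~Notarstefano,
``Tracking-based distributed equilibrium seeking for aggregative games,''
\emph{IEEE Trans. Autom. Control}, vol.~69, pp.~6026--6041, 2024.

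\bibitem{CMN}
G.~Carnevale, N.~Mimmo, and G.~Notarstefano, ``A unifying system theory
framework for distributed optimization and games,'' arXiv:2401.12623, 2024.

\bibitem{DV}
C.~A. Desoer and M.~Vidyasagar, \emph{Feedback Systems: Input-Output
Properties}. Academic Press, 1975.

\bibitem{NOS}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for
distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.},
vol.~27, no.~4, pp.~2597--2633, 2017.

\bibitem{JI}
F.~Jakob and A.~Iannelli, ``Online convex optimization and integral quadratic
constraints: An automated approach to regret analysis,'' arXiv:2503.23600,
2025.

\bibitem{MSJR}
A.~Mokhtari, S.~Shahrampour, A.~Jadbabaie, and A.~Ribeiro, ``Online
optimization in dynamic environments: Improved regret rates for strongly
convex problems,'' arXiv:1603.04954, 2016.

\bibitem{BSR}
A.~S. Bedi, P.~Sarma, and K.~Rajawat, ``Tracking moving agents via inexact
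online gradient descent algorithm,'' arXiv:1710.05133, 2017.

\bibitem{ZYYJZ}
L.~Zhang, T.~Yang, J.~Yi, R.~Jin, and Z.-H. Zhou, ``Improved dynamic regret
for non-degenerate functions,'' in \emph{Advances in Neural Information
Processing Systems}, vol.~30, 2017.

\bibitem{ZZ}
P.~Zhao and L.~Zhang, ``Improved analysis for dynamic regret of strongly
convex and smooth functions,'' arXiv:2006.05876, 2020.

\bibitem{ZM}
M.~Zhu and S.~Mart\'{\i}nez, ``Discrete-time dynamic average consensus,''
\emph{Automatica}, vol.~46, no.~2, pp.~322--329, 2010.

\bibitem{Nes}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic
Course}. Kluwer, 2004.

\bibitem{Datko}
R.~Datko, ``Extending a theorem of A.~M. Liapunov to Hilbert space,''
\emph{J. Math. Anal. Appl.}, vol.~32, pp.~610--616, 1970.

\end{thebibliography}

\end{document}
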